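# Asymptotically Optimal Kernel Tests without Sanov's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chen, Chen, and Yang showed that one- and two-sample tests based on the Maximum Mean Discrepancy (MMD) have the best possible type-II error exponent against every alternative. Their proof combines Sanov's theorem, a two-sample extension of it, and the metrization of weak convergence by the MMD. We give a short proof that uses none of these. Each function in the reproducing kernel Hilbert space yields a Chernoff bound on the type-II error probability, and one application of the Hahn–Banach theorem shows that these bounds reach the optimal exponent. A single argument covers one sample, two samples of comparable size, and two samples of very different sizes. It holds for every bounded measurable characteristic kernel on an arbitrary measurable space.

**Index Terms.** Universal hypothesis testing, error exponent, Chernoff bound, maximum mean discrepancy, characteristic kernel.

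## I. Introduction

This paper concerns two basic testing problems. In one-sample testing, a sample $y^m$ is drawn from an unknown distribution $Q$, and one asks whether $Q$ equals a given distribution $P$. In two-sample testing, $P$ is also unknown and is seen only through a second sample $x^n$. A test of fixed level is *universally optimal* if its type-II error probability decays at the largest possible exponential rate under every alternative.

Hoeffding [1] constructed such a one-sample test on finite alphabets. Zhu, Chen, Chen, and Yang [2], [3] showed that the MMD tests of Gretton et al. [4] are universally optimal for both problems. They assume a bounded continuous characteristic kernel on a locally compact Polish space. The one-sample exponent is the Kullback–Leibler Divergence (KLD) $D(P\|Q)$. For two samples with $n/(n+m)\to c\in(0,1)$, the exponent per observation is

$$
D^*=\inf_R\ \big\{cD(R\|P)+(1-c)D(R\|Q)\big\}. \tag{1}
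$$

The proof in [2] studies large deviations of empirical measures in the weak topology. It relies on the assertion, quoted as [2, Theorem 3], that the MMD of every such kernel metrizes this topology. That assertion was later found to fail on noncompact spaces, although it holds for the Gaussian and other common kernels [5]. This is a second reason, besides brevity, to want a proof without topology.

### A. Contributions

We prove the main result of [2] in full: the level and exact exponent of the two-sample test [2, Theorem 9], together with its optimality [2, Theorem 10]. The same argument proves the one-sample and unbalanced cases [2, Theorems 5 and 6].

The idea is to look at one function at a time. When the MMD test accepts, the two sample averages of any fixed function in the Reproducing Kernel Hilbert Space (RKHS) nearly agree. Markov's inequality bounds the probability of this event. A multiple of the log-likelihood ratio would give the optimal exponent, but it need not belong to the RKHS. Lemma 1 shows, in one paragraph, that functions in the RKHS do as well.

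No method of types, compactness argument, or semicontinuity of the KLD is needed. Beyond basic measure theory and the definition of an RKHS, we use the Hahn–Banach theorem for achievability, McDiarmid's inequality for the level, and the law of large numbers for the converse. Our contribution is the achievability proof. The other two parts are standard and are proved here for completeness.

### B. Paper Organization

Section II states the problems and reviews existing proofs. Section III gives a sufficient condition for attaining the optimal exponent. Section IV recalls the MMD and its threshold. Section V proves the main result, and Section VI concludes.

Throughout, $\mathcal X$ is a measurable space and $\mathcal P$ is the set of probability measures on it. We write $\mathcal B$ for the space of bounded measurable real functions with the supremum norm, and $Rf=\int f\,dR$. Logarithms are natural, with $\log0=-\infty$. The KLD is $D(R\|S)=R\log(dR/dS)$ if $R\ll S$, and $\infty$ otherwise.

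## II. Problem Statement

### A. One-Sample Testing

Let $y_1,\dots,y_m$ be i.i.d. $\sim Q$, with empirical measure $\hat Q_m$. Given $P$, a test of $H_0:Q=P$ is a measurable acceptance region $\Omega_0\subset\mathcal X^m$. It has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under $H_0$. A sequence of tests has asymptotic level $\alpha$ if the limit superior of this probability is at most $\alpha$. The type-II error probability is the probability of $\Omega_0$ when $Q\neq P$.

### B. Two-Sample Testing

Now $P$ is unknown. We also observe $x_1,\dots,x_n$ i.i.d. $\sim P$, independent of $y^m$, with empirical measure $\hat P_n$. The region $\Omega_0\subset\mathcal X^{n+m}$ must meet the level constraint, exact or asymptotic, for each common distribution of the two samples. Its type-II error probability is

$$
\beta_{n,m}=\mathbf P_{x^n\sim P,\,y^m\sim Q}(\Omega_0).
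$$

We regard one-sample testing as the case $n=\infty$, with $\hat P_\infty=P$ and $1/n=0$. All limits are taken along an arbitrary sequence of sample sizes such that

$$
m\to\infty,\qquad m/n\to\rho\in[0,\infty).
$$

Put $c=1/(1+\rho)$. We normalize exponents by $m$, so the target is

$$
D_c=\begin{cases}D^*/(1-c),&c<1,\\ D(P\|Q),&c=1.\end{cases} \tag{2}
$$

The value $\infty$ is allowed. The quantity $D_c$ is the Rényi divergence of order $c$ [6, Theorem 30], although we will not need this fact.

The closest existing results are the following.

- Zhu et al. [2] prove a Sanov theorem for pairs of empirical measures, first on finite alphabets and then on Polish spaces by refining partitions. A further covering argument lets the threshold tend to zero. The one-sample and unbalanced cases are treated separately. This is the only earlier proof for kernel tests on general spaces that we know of.
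- Grootveld, Chen, and Gandikota [7] give streamlined one- and two-sample proofs for a KLD statistic. They work on finite alphabets and use the method of types. Second-order terms for divergence tests are studied in [8].
- Ramdas [9] constructs two-sample betting tests with optimal wealth growth on standard Borel spaces, including tests built from characteristic kernels. His results on optimal type-II exponents concern finite alphabets.
- In statistics, the present criterion is called Hodges–Lehmann optimality. Nikitin [10] established it for the Kolmogorov test on the real line.

## III. A Sufficient Condition for Universal Optimality

**Definition 1.** A linear subspace $\mathcal F\subset\mathcal B$ is *separating* if any $R,S\in\mathcal P$ with $Rf=Sf$ for all $f\in\mathcal F$ are equal.

Fix $P,Q\in\mathcal P$. For $f\in\mathcal B$ and $s>0$, define

$$
\Lambda_s(f)=\log Qe^{f}+\frac1s\log Pe^{-sf},\qquad \Lambda_0(f)=\log Qe^f-Pf.
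$$

This quantity is continuous in $s\in[0,\infty)$, convex in $f$ by Hölder's inequality, and unchanged when a constant is added to $f$. By dominated convergence,

$$
\Lambda_s(f_j)\to\Lambda_s(f)\quad\text{if }f_j\to f\text{ pointwise and }\sup_j\|f_j\|_\infty<\infty. \tag{3}
$$

We use the Hahn–Banach theorem in the following form [11, Theorem 3.4(a)]. If a nonempty open convex set $U$ in a real normed space is disjoint from a linear subspace $V$, then some continuous linear functional is zero on $V$ and strictly positive on $U$.

**Lemma 1.** *If $\mathcal F$ is separating, then $\inf_{\mathcal F}\Lambda_\rho=\inf_{\mathcal B}\Lambda_\rho$.*

*Proof.* Otherwise the set $U=\{h\in\mathcal B:\Lambda_\rho(h)<\inf_{\mathcal F}\Lambda_\rho\}$ contains some $g$. It is convex, open by (3), and disjoint from the subspace $\mathcal F+\mathbb R$. Choose a continuous linear functional $L$ that is zero on $\mathcal F+\mathbb R$ and strictly positive on $U$.

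Let $A_j\downarrow\varnothing$ be measurable sets and let $t>0$. By (3), both functions $g\pm t\mathbf 1_{A_j}$ lie in $U$ for large $j$, and then

$$
|L(\mathbf 1_{A_j})|<L(g)/t.
$$

Since $t$ is arbitrary, $L(\mathbf 1_{A_j})\to0$. The additive set function $\nu(A)=L(\mathbf 1_A)$ is therefore a finite signed measure. Simple functions are dense in $\mathcal B$, so $L(f)=\int f\,d\nu$ for all $f\in\mathcal B$.

Now $\nu\ne0$ and $\nu(\mathcal X)=L(1)=0$. The Jordan decomposition gives $\nu=b(R-S)$ with $b>0$ and distinct $R,S\in\mathcal P$. But $Rf=Sf$ for all $f\in\mathcal F$, a contradiction. ∎

Over all of $\mathcal B$, we can simply use a regularized log-likelihood ratio.

**Lemma 2.** $\inf_{\mathcal B}\Lambda_\rho\le-D_c$.

*Proof.* Let $p,q:\mathcal X\to[0,1]$ be densities of $P,Q$ with respect to $\lambda=P+Q$. For $0<\epsilon\le1$, set

$$
g_\epsilon=c\log\frac{p+\epsilon}{q+\epsilon}\in\mathcal B,\qquad Z_\epsilon=\int(p+\epsilon)^c(q+\epsilon)^{1-c}\,d\lambda.
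$$

Since $\rho c=1-c$, both $Qe^{g_\epsilon}$ and $Pe^{-\rho g_\epsilon}$ are at most $Z_\epsilon$. We now let $\epsilon\downarrow0$.

If $c<1$, then $\Lambda_\rho(g_\epsilon)\le(\log Z_\epsilon)/(1-c)$ and $Z_\epsilon\downarrow Z=\int p^cq^{1-c}\,d\lambda$. It suffices to check that $D^*\le-\log Z$, which is trivial if $Z=0$. If $Z>0$, the distribution $dR=Z^{-1}p^cq^{1-c}\,d\lambda$ satisfies

$$
c\log\frac{dR}{dP}+(1-c)\log\frac{dR}{dQ}=-\log Z\qquad R\text{-a.s.}
$$

Integrating against $R$ and using (1) gives the inequality.

If $c=1$, then $\Lambda_0(g_\epsilon)\le\log(1+2\epsilon)-P\log\frac{p}{q+\epsilon}$. The last integrand is at least the $P$-integrable function $\log(p/2)$. By monotone convergence, its integral increases to $D(P\|Q)$. ∎

The sufficient condition now follows from Chernoff's method [12].

**Theorem 1.** *Let $\mathcal F$ be separating. Suppose that for each $f\in\mathcal F$ there are numbers $\delta_{n,m}(f)\to0$ such that*

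$$
\hat P_nf-\hat Q_mf\le\delta_{n,m}(f)\quad\text{on }\Omega_0. \tag{4}
$$

*Then $\liminf-\frac1m\log\beta_{n,m}\ge D_c$.*

*Proof.* Fix $f\in\mathcal F$. By Markov's inequality and independence,

$$
\beta_{n,m}\le\mathbf E\,e^{m(\delta_{n,m}(f)+\hat Q_mf-\hat P_nf)}=e^{m(\delta_{n,m}(f)+\Lambda_{m/n}(f))}. \tag{5}
$$

Hence $\liminf-\frac1m\log\beta_{n,m}\ge-\Lambda_\rho(f)$. Take the supremum over $f\in\mathcal F$ and apply Lemmas 1 and 2. ∎

**Remark 1.** Lemma 2 is known. It is one half of the Donsker–Varadhan formula [13] when $c=1$, and of its Rényi analogue, due to Birrell et al. [14, Theorem 3.1], when $c<1$. The latter paper also restricts the formula to smaller function classes, assuming approximation with a common envelope. Restricting the Donsker–Varadhan formula to a function class was used for universal testing in [15].

**Remark 2.** Lemma 1 adapts the familiar duality between density of a function space and separation of measures. In particular, Fukumizu, Bach, and Jordan [16] showed that the RKHS of a bounded characteristic kernel, with constants added, is dense in $L^2(R)$ for every $R\in\mathcal P$. The last step of our proof is the same as theirs. Ramdas [9, Lemmas 5.1 and 5.3] uses this density to minimize the logistic loss, which is Lipschitz. Approximation in $L^2$ does not control exponential moments, so we separate directly from a sublevel set of $\Lambda_\rho$.

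## IV. Maximum Mean Discrepancy

### A. Kernels and Mean Embeddings

Let $k$ be a jointly measurable positive definite kernel on $\mathcal X$, with $k(x,x)\le K$ for a constant $K>0$. Its RKHS $\mathcal H_k$ is the closed span of the functions $k_x=k(x,\cdot)$, and $f(x)=\langle f,k_x\rangle$ for $f\in\mathcal H_k$. Thus $\|f\|_\infty\le\sqrt K\|f\|_{\mathcal H_k}$. Each $f\in\mathcal H_k$ is then a uniform limit of linear combinations of the $k_x$, so $\mathcal H_k\subset\mathcal B$.

For $R\in\mathcal P$, the Riesz theorem gives $\mu_k(R)\in\mathcal H_k$ with $Rf=\langle f,\mu_k(R)\rangle$ for all $f\in\mathcal H_k$. The MMD is $d_k(R,S)=\|\mu_k(R)-\mu_k(S)\|_{\mathcal H_k}$. By the Cauchy–Schwarz inequality,

$$
Rf-Sf\le\|f\|_{\mathcal H_k}\,d_k(R,S). \tag{6}
$$

The kernel is *characteristic* if $\mu_k$ is injective. This says exactly that $\mathcal H_k$ is separating.

### B. A Preliminary Result

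The threshold comes from the argument of [4], which uses McDiarmid's inequality [17]. That inequality concerns a measurable function $T$ of independent variables. If changing the $i$th variable changes $T$ by at most $b_i$, then $\mathbf P(T>\mathbf ET+t)\le\exp(-2t^2/\sum_ib_i^2)$ for $t>0$.

Define

$$
\gamma^\circ_{n,m}=\sqrt{K/n+K/m}\,\Big(1+\sqrt{2\log(1/\alpha)}\Big).
$$

**Lemma 3.** *If $d_k(P,Q)=0$, then $\mathbf P\big(d_k(\hat P_n,\hat Q_m)>\gamma^\circ_{n,m}\big)\le\alpha$.*

*Proof.* Put $\mu=\mu_k(P)=\mu_k(Q)$ and $\sigma^2=K/n+K/m$. The statistic is

$$
T=\Big\|\frac1n\sum_{i}(k_{x_i}-\mu)-\frac1m\sum_j(k_{y_j}-\mu)\Big\|_{\mathcal H_k},
$$

with the first sum omitted if $n=\infty$. On expanding $T^2$, the cross terms have mean zero by independence. Also $\mathbf E\|k_z-\mu\|_{\mathcal H_k}^2=\mathbf Ek(z,z)-\|\mu\|_{\mathcal H_k}^2\le K$ for each observation $z$. Hence $\mathbf ET\le(\mathbf ET^2)^{1/2}\le\sigma$.

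Changing one $x_i$ or one $y_j$ changes $T$ by at most $2\sqrt K/n$ or $2\sqrt K/m$, respectively. Apply McDiarmid's inequality with $\sum_i b_i^2=4\sigma^2$ and $t=\sigma\sqrt{2\log(1/\alpha)}$. ∎

## V. Asymptotically Optimal One- and Two-Sample Tests

### A. Exact Exponent and Its Optimality

**Theorem 2.** *Let $k$ be a characteristic kernel as in Section IV. Let $\gamma_{n,m}\ge\gamma^\circ_{n,m}$ and $\gamma_{n,m}\to0$, and consider the test*

$$
\Omega_0=\{d_k(\hat P_n,\hat Q_m)\le\gamma_{n,m}\}.
$$

*It has level $\alpha$ at every sample size. Moreover, for all $P,Q\in\mathcal P$:*

a) *if $n/(n+m)\to c\in(0,1)$, then*

$$
\lim-\frac1{n+m}\log\beta_{n,m}=D^*;
$$

b) *in the one-sample problem, and in the two-sample problem with $n/m\to\infty$,*

$$
\lim-\frac1m\log\beta_{n,m}=D(P\|Q).
$$

*Proof.* Lemma 3 gives the level. By (6), condition (4) holds for the separating space $\mathcal H_k$ with $\delta_{n,m}(f)=\|f\|_{\mathcal H_k}\gamma_{n,m}$. Theorem 1 and the converse in Theorem 3 below therefore give $-\frac1m\log\beta_{n,m}\to D_c$. Both claims follow from (2), since $m/(n+m)\to1-c$. ∎

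The one- and two-sample thresholds in [2] are, respectively,

$$
\sqrt{\frac{2K}m}\Big(1+\sqrt{\log\frac1\alpha}\Big)\qquad\text{and}\qquad 2\sqrt{\frac Kn}+2\sqrt{\frac Km}+\sqrt{2\Big(\frac Kn+\frac Km\Big)\log\frac2\alpha}.
$$

Both tend to zero and are at least $\gamma^\circ_{n,m}$, whether their logarithms are read in base $e$ or base $2$. A continuous kernel on a Polish space is jointly measurable. Theorem 2 thus contains [2, Theorems 5, 6, and 9].

It remains to show that no test does better. We use the change of measure from the Chernoff–Stein lemma [18], as does [2, Theorem 10].

**Theorem 3.** *Every sequence of tests of asymptotic level $\alpha\in(0,1)$ satisfies*

$$
\limsup-\frac1m\log\beta_{n,m}\le D_c.
$$

*Proof.* We may assume $D_c<\infty$. If $c<1$, take any $R\in\mathcal P$ for which $a=\rho^{-1}D(R\|P)+D(R\|Q)$ is finite. If $c=1$, take $R=P$ and $a=D(P\|Q)$.

Let $\mathbf P_R$ be the law under which all observations are i.i.d. $\sim R$. This law satisfies $H_0$. Its log-likelihood ratio with respect to the true law is

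$$
\ell=\sum_i\log\frac{dR}{dP}(x_i)+\sum_j\log\frac{dR}{dQ}(y_j),
$$

with the first sum omitted if $c=1$. By the law of large numbers, $\ell/m\to a$ in $\mathbf P_R$-probability. For every $\epsilon>0$, it follows that

$$
\begin{aligned}
\beta_{n,m}\ge\mathbf E_R\big[e^{-\ell}\mathbf 1_{\Omega_0}\big]
&\ge e^{-m(a+\epsilon)}\,\mathbf P_R\big(\Omega_0\cap\{\ell\le m(a+\epsilon)\}\big)\\
&\ge e^{-m(a+\epsilon)}\big(1-\alpha-o(1)\big).
\end{aligned}
$$

The limit superior is therefore at most $a$. The infimum of $a$ over the permitted $R$ is $D_c$. ∎

### B. Remarks

*1) The characteristic property is necessary.* If $k$ is not characteristic, there are $P\neq Q$ with $d_k(P,Q)=0$. By Lemma 3, the test then has $\beta_{n,m}\ge1-\alpha$ at every sample size.

*2) Other statistics.* Theorem 1 also contains the sufficient condition of [2, Theorem 2]. On a metric space with its Borel sets, the bounded continuous functions are separating. Suppose that a discrepancy $d$ has the property that $d(P,R_j)\to0$ forces $R_j\to P$ weakly. Then, for each bounded continuous $f$, we have $Pf-Rf\to0$ uniformly over $\{R:d(P,R)\le\gamma\}$ as $\gamma\to0$. Every test $d(P,\hat Q_m)\le\gamma_m$ with $\gamma_m\to0$ therefore satisfies (4). This includes the kernel Stein discrepancy whenever it controls weak convergence.

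## VI. Conclusion and Discussion

The optimal exponent of the MMD tests follows from the Chernoff bound (5) and the fact that the RKHS separates probability measures. The argument needs no topology on the sample space, no continuity of the kernel, and no finiteness of the exponent. In particular, it removes the local compactness assumption, a question raised at the end of [2].

We bypass the extended Sanov theorem of [2] and do not reprove it. Also, Lemma 1 does not bound the RKHS norm of a nearly optimal function. For a particular kernel and class of alternatives, such a bound could be inserted in (5) to estimate how quickly the exponent is approached.
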